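# TOKEN BOUNDARIES AND THE WIDTH OF DEEP TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two tokenizers can agree in vocabulary, sequence length, and token-length histogram and still demand very different widths from a one-layer Transformer. In the known example, a second layer removes the gap. We show that such gaps occur at every fixed depth $D$ of a causal Transformer. First, one-layer communication certificates lift to depth $D$ without loss, at the price of a polynomially longer input. Second, for the matched family $\tau_S$, we give two complementary tasks whose least depth-$D$ widths are $\Theta(1+d/\log n)$ and $\Theta(1+(n-d)/\log n)$ when any $d$ of $n$ designated boundaries are moved. A further pair of tasks on $3n$ raw bits separates constant width from $\Theta(n^{1/D}/\log n)$, and sufficiently narrow misaligned models are exponentially close to chance. Finally, we compare arbitrary tokenizers with fixed chunks of bounded length. One extra layer always converts one into the other at constant-factor cost. At equal depth, one matches all polylogarithmic-size computations of the other exactly when it splits only polylogarithmically many of the other's tokens.

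## 1 INTRODUCTION

Write down $k^2$ pairs of bits $(a_{ji},b_{ji})$, followed by $k$ bits $g_j$. Ask whether $\sum_j(-1)^{g_j}\sum_i a_{ji}b_{ji}$ is divisible by three. If every pair is one token, two layers of constant width suffice. The position of $g_j$ collects its inner sum, and the final position adds the signed results. Now move a boundary into every pair. The first layer can rejoin the pairs, but the inner sums then arrive one layer late. We prove that avoiding this delay takes width of order $k/\log k$.

Anonymous (2027) established a one-layer version of this effect for the tokenizers $\tau_S$, which cut each block $a_ib_ic_i$ as $[a_ib_i][c_i]$ or $[a_i][b_ic_i]$. Their main theorem gives one-layer lower-bound certificates $n-|S|$ and $|S|$ for two intersection tasks. It concerns exact computation, leaves the least widths for intermediate $S$ open, and shows that two layers of width $O(\log n)$ repair the misalignment.

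That repair leaves open whether boundaries matter to any deeper model. We show that they do. In the worst case, their placement is worth exactly one layer at every fixed depth.

### 1.1 Contributions

1. **Transfer at every depth.** Every one-layer certificate, for any deterministic tokenizer of fixed output length, becomes a depth-$D$ lower bound for a lifted task. One-layer upper bounds lift up to logarithmic factors (Theorem 1).
2. **A classification of bounded-chunk tokenizers.** The number of split tokens decides whether one tokenizer can replace another. Tokenizers with equal token counts are either equivalent or incomparable, with the same verdict at every depth (Theorem 2 and Corollary 1).
3. **Least widths across the matched family.** We prove matching upper and lower bounds for every $S$ and every fixed $D$. The case $D=1$ settles the interior-width question of Anonymous (2027) up to constant factors (Theorem 3).
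4. **An average-case separation.** On the original $3n$-bit domain, misalignment raises the least width from $O(1)$ to $\Theta(n^{1/D}/\log n)$. The lower bound applies even to an exponentially small advantage over chance (Theorem 4).

## 2 RELATED WORK

Communication arguments give one-layer lower bounds for many tasks (Sanford et al., 2023; Bhattamishra et al., 2024). For several layers, Chen et al. (2024) prove that a $D$-layer decoder computing sequential function composition needs the product of heads, dimension, and precision to exceed $N^{2^{-4D}}$. Ye et al. (2026) extend their method to hybrid attention, and Arunachalam et al. (2026) apply it to quantum separations. The players in that method own contiguous segments and compute freely within them, so moving a boundary inside a segment is invisible to it. Our lookup task and the proof of Lemma 2 adapt the task and the entropy-and-cover induction of Chen et al. Our version must allow the tables more layers of preprocessing than the number of queries made to them.

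Bechler-Speicher et al. (2026) compare graph tokenizations. Their logarithmic depth lower bounds assume separations of circuit classes, and their encodings are not matched in vocabulary. The closest work is Anonymous (2027). We take from it the family $\tau_S$, the materialization cost, and the idea of rejoining neighbors with one layer. Our contribution is the comparison of tokenizers beyond depth one, with matching bounds.

The proofs use several classical tools: repeated Cauchy–Schwarz (Babai et al., 1992), the spectral bound on rectangles (Chor & Goldreich, 1988), round elimination (Miltersen et al., 1998), dependent random choice (Fox & Sudakov, 2011), Riesz products (Rudin, 1962), and pairwise independent hashing (Carter & Wegman, 1979). The constructions use standard quadratic position matching, bit extraction (Bartlett et al., 1998), and an anchor token that exposes an attention denominator (Weiss et al., 2021).

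## 3 FORMAL SETUP

### 3.1 Raw-string functions and tokenizers

A task is a function $F:X\to\{0,1\}$ with $X\subseteq\{0,1\}^L$. A tokenizer $\tau$ deterministically cuts each input into $N-1$ nonempty substrings and appends a public final token. It is a *fixed chunk tokenizer* if the cuts do not depend on the input. Logarithms are binary. The depth $D$ is fixed, and asymptotic constants may depend on it.

### 3.2 Transformer model

Let $\mathbb G_p$ consist of the multiples of $2^{-p}$ in $[-2^p,2^p]$. A model has $D$ layers, $H$ heads per layer, and states in $\mathbb G_p^m$. The initial state is any function of the token and its position. Each head maps the current state at position $i$ to vectors $q_i,k_i,v_i\in\mathbb G_p^m$ and returns

$$\frac{\sum_{j\le i}w_{ij}v_j}{\sum_{j\le i}w_{ij}},\qquad w_{ij}=\exp\langle q_i,k_j\rangle .$$

Each weight is capped and rounded down to a grid $\mathbb G_{p'}$, where $p'\le p$ is fixed for the head. The sums are exact. The quotient is rounded down to $\mathbb G_p$, with $0/0=0$. The next state is a function of the current state and the head outputs. The answer is read from the last state of the final position.

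All position-wise maps are arbitrary, which covers residual connections and normalization. We call a model *plain* if it has two heads, $p=O(\log N)$, linear projections, no residuals or normalization, and ReLU feed-forward networks of hidden width $O(m)$ and depth $O(\log N)$.

The *summary* of a set of positions for a querying position lists that set's contributions to all numerators and denominators in one layer. Summaries of disjoint sets add. A summary, and also a state, fits in

$$W=H(m+1)\bigl(4p+2+\lceil\log N\rceil\bigr)$$

bits. We call $W$ the *bandwidth*, and write $W_D(F,\tau)$ for the least bandwidth of a depth-$D$ model computing $F$ from $\tau$. Saying that *the least width is $\Theta(x)$* means that a plain model of width $O(x)$ exists and that every model with $H=O(1)$ and $p=O(\log N)$ needs width $\Omega(x)$.

Anonymous (2027) instead subtracts the largest logit and rounds each normalized weight. Theorem 4, part 3 of Theorem 2, and the case $D=1$ of Theorem 3 also hold under that convention (Appendix A.8).

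### 3.3 Materialization cost and split count

Let $P$ divide the raw coordinates between two parties. Write $\mathrm{CC}_P(F)$ for the deterministic communication needed for a designated party to learn $F$. Following Anonymous (2027), $\mathrm{AECC}_\tau(P)$ is the least cost of a deterministic protocol whose transcript assigns every position to a party that then knows its token.

For fixed chunk tokenizers, the *split count* $d(\tau,\tau')$ is the number of chunks of $\tau$ that lie in no single chunk of $\tau'$.

## 4 RAW-TO-TOKEN TRANSFER AT EVERY DEPTH

We make the answer of a one-layer task the key to a chain of lookups that occupies all remaining layers. Let $R=D-1\ge1$, let $K\ge16$ be a power of two, and put

$$J=16K^{R-1},\qquad U_1=\{\varnothing\},\qquad U_{j+1}=U_j\times[K]\times[J].$$

Given tables $T_j:U_j\times[K]\to[J]$ and a key $s\in[K]^R$, define

$$u_1=\varnothing,\qquad u_{j+1}=(u_j,s_j,T_j(u_j,s_j)),\qquad \mathrm{Chase}(s,T)=T_R(u_R,s_R)\bmod 2 .$$

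For a task $F$ on $L$ bits, let $K$ be the least power of two with $K\ge L^3$, and let $r=R\log K$. The input of the lifted task $F^{[D]}$ lists $T_R,\dots,T_1$ in binary and then $x^1,\dots,x^r\in X$. Its value is $\mathrm{Chase}(s,T)$, where $s$ is encoded by the bits $F(x^1)\cdots F(x^r)$. The raw length is $L^{O(D^2)}$.

The tokenizer $\tau^{[D]}$ emits the table bits singly, applies $\tau$ to each $x^i$, and appends one final token. Tokenizers matched in vocabulary, length, and histogram remain matched after lifting.

**Theorem 1 (Depth-$D$ transfer).** *Fix $D\ge2$. For all sufficiently large $L$ and all $F$, $\tau$, and $P$,*

$$\mathrm{CC}_P(F)-\mathrm{AECC}_\tau(P)\ \le\ W_D\bigl(F^{[D]},\tau^{[D]}\bigr)\ \le\ O(\log^2L)\cdot W_1(F,\tau).$$

If the bandwidth is below the certificate, every key is compatible with the same first-layer state of the final position. Only $D-2$ rounds of key-dependent access to the tables remain, and the chain needs $D-1$. Appendices A.2 and A.3 contain the proof.

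### 4.1 Changing a fixed chunk tokenizer

**Theorem 2 (Cost of retokenization).** *Let $\tau,\tau'$ be fixed chunk tokenizers of $\{0,1\}^L$ with chunks of length at most $\ell$, and let $d=d(\tau,\tau')$. For every $D\ge1$, with positive constants $C_\ell$ and $c_{D,\ell}$:*

1. *every $F$ satisfies $W_{D+1}(F,\tau')\le C_\ell\,W_D(F,\tau)$;*
2. *every $F$ satisfies $W_D(F,\tau')\le C_\ell\,(W_D(F,\tau)+d)$;*
3. *some $F$ has a plain depth-$D$ model of constant width under $\tau$, while $W_D(F,\tau')\ge c_{D,\ell}\,d^{1/D}$.*

For a sequence $\tau=(\tau_L)$ of such tokenizers with $\ell$ fixed, let $\mathcal C_D(\tau)$ be the class of task sequences computable at depth $D$ with bandwidth $(\log L)^{O(1)}$.

**Corollary 1 (Classification).** *The inclusion $\mathcal C_D(\tau)\subseteq\mathcal C_{D+1}(\tau')$ always holds, whereas*

$$\mathcal C_D(\tau)\subseteq\mathcal C_D(\tau')\iff d(\tau_L,\tau'_L)\le(\log L)^{O(1)} .$$

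*If $\tau_L$ and $\tau'_L$ have equally many tokens for every $L$, the two depth-$D$ classes are equal or incomparable.*

The conservation law of Anonymous (2027) rules out dominance in materialization cost. Corollary 1 gives the corresponding conclusion for what models can compute. Appendix A.5 proves both results.

## 5 ALLOCATION OF WIDTH AND ENDPOINT TRADEOFF AT EVERY DEPTH

### 5.1 Construction

The raw string consists of blocks $a_ib_ic_i$. The tokenizer $\tau_S$ emits $[a_ib_i][c_i]$ for $i\in S$ and $[a_i][b_ic_i]$ otherwise. All choices of $S$ share the six data tokens, the length, and the histogram.

The last $n$ blocks are the *working blocks*, which we number $1,\dots,n$. Let $S_0$ be the set of working blocks in $S$. For $D=1$ there are no other blocks, and we keep the original tasks

$$G^{AB}=\bigvee_i a_ib_i,\qquad G^{BC}=\bigvee_i b_ic_i,\qquad G^{A}=\bigvee_i a_i .$$

For $D\ge2$, let $K$ be the least power of two with $K\ge n^3$. Put

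$$r=10(2R\log K+2),\qquad Q=5n^23^r,$$

and choose a prime $Q'\in(nQ,2nQ]$. Both $Q$ and $Q'$ are polynomial in $n$.

A family of integers is *dissociated* if no nontrivial combination with coefficients in $\{-1,0,1\}$ vanishes. Fix $z_1,\dots,z_n\in[Q]$ such that any $2r$ of them include a dissociated subfamily of size $r$. Appendix A.6 shows that such weights exist.

The $c$-bits of the earlier blocks list $T_R,\dots,T_1$ and then two integers $\alpha,\beta$ of $\lceil\log Q'\rceil$ bits each. Define

$$\sigma=\sum_{i=1}^n z_ia_ib_i,\qquad s=\bigl((\alpha\sigma+\beta)\bmod Q'\bigr)\bmod K^R,\qquad G^{AB}=\mathrm{Chase}(s,T),$$

identifying residues modulo $K^R$ with keys through base-$K$ digits. Replacing $a_ib_i$ by $b_ic_i$ defines $G^{BC}$, and replacing it by $a_i$ defines $G^A$.

**Theorem 3 (Width allocation at every depth).** *Fix $D\ge1$. For all sufficiently large $n$ and every $S$, under $\tau_S$:*

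1. *the least depth-$D$ width for $G^{AB}$ is $\Theta\bigl(1+(n-|S_0|)/\log n\bigr)$;*
2. *the least depth-$D$ width for $G^{BC}$ is $\Theta\bigl(1+|S_0|/\log n\bigr)$;*
3. *both tasks have plain depth-$(D+1)$ models of constant width; and*
4. *the control $G^A$ has a plain depth-$D$ model of constant width.*

### 5.2 Width allocation

Suppose the tokenizer splits $d$ of the relevant pairs. A first layer of bandwidth at most $d/50$ leaves the final position unable to distinguish the inputs in a large rectangle. When $d\ge4r$, dissociation forces $\sigma$ to take many values there, and some choice of $\alpha,\beta$ maps those values onto all keys. The argument behind Theorem 1 then applies. Conversely, the final position can read all split pairs at once, packing $\log n$ bits into each coordinate.

The least widths therefore follow the two linear certificates throughout the family. This also shows that the additive term $d$ in Theorem 2 is optimal in general, at every depth.

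### 5.3 Endpoint bounds without lookup tables

Let $k\ge16$ and $n=k+k^2+\dots+k^D$. Assign the $n$ blocks to the nonroot nodes of the complete $k$-ary tree of depth $D$. List level $D$ first and level $1$ last, with each level in lexicographic order. For an internal node $v$, put

$$\Phi_v=\sum_{u\text{ child of }v}\mathrm{val}(u).$$

A nonroot internal node has $\mathrm{val}(v)=(-1)^{g_v}\Phi_v$, where its *guard* $g_v$ is the $c$-bit of its block. A leaf has value $a_vb_v$ in the task $F^{AB}$ and $b_vc_v$ in the task $F^{BC}$. Each task asks whether $3$ divides $\Phi_{\rm root}$.

A leaf is *split* if its two factors lie in different tokens. Let $\lambda$ be the average number of split leaves per level-$(D-1)$ node, and let $\Lambda$ be the maximum. For every $S$, the values of $\lambda$ for the two tasks add up to $k$.

**Theorem 4 (Average-case endpoint tradeoff).** *For either task and every $S\subseteq[n]$, under $\tau_S$:*

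1. *every depth-$D$ model with $W\le\lambda/(64D4^D)$ has balanced accuracy at most $\frac12+2e^{-\lambda/32}$ on uniform inputs;*
2. *a plain depth-$D$ model of width $O(1+\Lambda/\log n)$ is exact; and*
3. *a plain depth-$(D+1)$ model of constant width is exact.*

*In particular, the least depth-$D$ width is $\Theta(1)$ at the aligned endpoint and $\Theta(n^{1/D}/\log n)$ at the other. Exchanging the tasks exchanges the endpoints.*

Balanced accuracy is the mean of the accuracies on the two labels. The bounds also match for every evenly spread $S$, meaning that $\Lambda=O(1+\lambda)$. Appendices A.4 and A.7 give the proof.

## 6 SCOPE AND LIMITATIONS

The tasks are synthetic and depend on $D$, as part 1 of Theorem 2 shows they must. The lower bounds use causal masking and finite precision. The constructions are non-uniform and use embeddings that depend jointly on token and position. The weights $z_i$ come from a probabilistic existence argument.

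For $D\ge2$, Theorem 3 is linear in the number of moved working boundaries, while its total input length is $n^{O(D^2)}$. Its lower bound and that of Theorem 1 rely on normalizing after summation, as do the general simulations. We do not claim these under other rounding rules. For a prescribed pair of tokenizers, Theorem 2 places the worst same-depth cost between $d^{1/D}$ and $d$ without determining it. We make no claims about training.

## 7 CONCLUSION

No fixed depth makes a causal Transformer indifferent to token boundaries. For bounded fixed chunks, one extra layer always absorbs a change of tokenizer. Without that layer, each moved boundary can cost a constant number of bits of bandwidth, and it never costs more beyond a constant-factor overhead. It remains open whether the gap at depth two can be nearly linear in the total input length, and whether the classification extends to content-dependent boundaries.

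## A COMPLETE PROOFS AND CONSTRUCTIONS

### A.1 Register programs

In a *register program*, each position holds $g$ integers of magnitude $N^{O(1)}$, initialized from its token and position. In each round, every position has a public integer address. A position names an address and receives the coordinatewise sum of the registers at all positions up to itself with that address. The number of those positions must be positive and known to it.

All positions then apply a common routine with constantly many operations. The allowed operations are addition, multiplication, comparison, division with remainder, and the inner product, with fixed integer weights, of two bit strings packed into registers. An idle position names its own address and discards the result.

**Lemma 1.** *A register program with a constant number of rounds is computed exactly by a plain model of width $O(g)$, with one layer per round.*

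**Proof.** For a named address $q$ and an address $\kappa$, use the logit

$$-(p+1)(q-\kappa)^2=\bigl\langle(p+1)(-q^2,2q,-1),\,(1,\kappa,\kappa^2)\bigr\rangle .$$

The squares are kept in registers. The rounded weight is one on a match and zero otherwise, so the head returns the average over the matches. A second head uses positions as addresses and copies each position's own state. For a large enough $p=O(\log N)$, the rounded average times the number of matches is within $1/3$ of the required integer sum.

Let $\mathrm{clip}(y)=\mathrm{ReLU}(y)-\mathrm{ReLU}(y-1)$. If $x$ is within $1/3$ of an integer in $[0,2^b)$, the leading bit of that integer is $\mathrm{clip}(3(x-2^{b-1})+2)$. Subtracting its contribution and repeating extracts all bits, and hence rounds $x$, in constant width and depth $O(b)$. Signed numbers are first shifted by a constant.

The product of a bit $\xi$ and a number $|x|\le B$ is

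$$\mathrm{ReLU}(x-B(1-\xi))-\mathrm{ReLU}(-x-B(1-\xi)).$$

Shift-and-add multiplication, long division, and comparison therefore take constant width and depth $O(\log N)$ per register. For an inner product, extract bits from all packed registers in parallel and accumulate their weighted products. All network weights are integers, so these computations incur no rounding. □

### A.2 A key that arrives one layer late

**Lemma 2.** *Let $D=R+1\ge2$. A depth-$D$ model of bandwidth $W$ receives encodings of $T_R,\dots,T_1$, followed by a suffix of $M$ positions ending in the final token. Each table is encoded separately on fixed positions, with at most $M$ positions per entry. Suppose each key $s$ has a suffix $Y_s$ such that:*

1. *each suffix position takes at most six token values as $s$ varies;*
2. *the first-layer summary of $Y_s$ for the final position is independent of $s$; and*
3. *the output on $(T,Y_s)$ is $\mathrm{Chase}(s,T)$ for all $s$ and $T$.*

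*Then $K<32^RDMW$.*

**Proof.** Put $B=DMW$ and suppose $K\ge32^RB$. Let the *cache* $C_j$ list the states of the positions of $T_j$ at layers $0,\dots,D-1$. It has at most $B|U_j|K$ bits. By causality it depends only on $T_j,\dots,T_R$.

We consider deterministic protocols between a client and servers, where server $j$ holds $C_j$. In one round, the client simultaneously sends an arbitrary query to each server. Each answer has $B$ bits and is a function of the query and that server's cache. A *stage-$j$ protocol* consists of:

- a set $U\subseteq U_j$ with $|U|\ge32^{1-j}|U_j|$;
- a set $\mathcal T$ of tuples $(T_j,\dots,T_R)$ of density at least $2^{-|U|K/2}$; and
- a protocol with servers $j,\dots,R$ and $R-j$ rounds.

For every tuple in $\mathcal T$ and every client input $(u,s_j,\dots,s_R)\in U\times[K]^{R-j+1}$, the client must output the value of the chase started at $u_j=u$.

*The model gives a stage-1 protocol.* By condition 2, the first-layer state of the final position depends on $T$ alone. So does its second-layer query. Record the second-layer summary of all table positions for that query. Also record their first-layer summaries for each of the at most $6M$ position–token pairs in the suffixes. These data are a function of $T$ with at most $(6M+1)W\le K/2$ bits. Let $\mathcal T$ be the preimage of their most frequent value, and let $U=U_1$.

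On $\mathcal T$, a client knowing $s$ can compute all first-layer suffix states and the second-layer final state without communication. In round $\rho=1,\dots,D-2$, it asks for the layer-$(\rho+1)$ summaries for the nonfinal suffix positions and the layer-$(\rho+2)$ summary for the final position. Each server returns at most $MW$ bits. Nonfinal positions do not attend to the final one, so the client obtains their layer-$(\rho+1)$ states. From these it obtains the layer-$(\rho+2)$ final state. After $D-2=R-1$ rounds it knows the output.

*Stage $j<R$ gives stage $j+1$.* Put $e=|U|K$ and $\nu=J/16=K^{R-1}$. Draw independent uniform candidates $T^1,\dots,T^\nu$ for table $j$, and define

$$\mathcal T'=\{T_{>j}:(T^i,T_{>j})\in\mathcal T\text{ for all }i\},$$

$$U'=\{(u,s,T^i(u,s)):u\in U,\ s\in[K],\ i\in[\nu]\}.$$

By Jensen's inequality, the expected density of $\mathcal T'$ is at least $2^{-\nu e/2}$.

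Reveal the $\nu e$ triples defining $U'$ one at a time. Each repeats an earlier triple with conditional probability at most $\nu/J=1/16$. Hence

$$\Pr\bigl[|U'|<\nu e/2\bigr]\le2^{\nu e}16^{-\nu e/2}=2^{-\nu e}.$$

Since $2^{-\nu e/2}-2^{-\nu e}\ge2^{-\nu e}$, some choice has both $|U'|\ge\nu e/2$ and $\mathcal T'$ of density at least $2^{-\nu e}$. Fix that choice. Then $|U'|\ge|U|KJ/32\ge32^{-j}|U_{j+1}|$.

Next restrict $\mathcal T'$ to the most frequent joint value of two functions of $T_{>j}$.

- The first lists $C_j(T^i,T_{>j})$ for all $i$. It has at most $\nu B|U_j|K\le\nu e\,32^{j-1}B$ bits.
- The second lists the first-round answers of servers $j+1,\dots,R$ on all $eK^{R-j}\le\nu e$ client inputs. It has at most $\nu eRB$ bits.

Here $R\ge2$ and $j\le R-1$. The negative logarithm of the remaining density is therefore at most

$$\nu e\,(1+32^{R-2}B+RB)\le\nu eK/4\le|U'|K/2 .$$

Given $(u,s_j,c)\in U'$ and $s_{j+1},\dots,s_R$, the new client picks the least $i$ with $T^i(u,s_j)=c$. It runs the old client on $(u,s_j,\dots,s_R)$ with $T_j=T^i$. It knows $C_j$, so it can simulate server $j$ throughout. It also knows the other servers' first-round answers, and their caches do not depend on $i$. This is a stage-$(j+1)$ protocol.

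*Stage $R$ is impossible.* With no rounds, the parity of $T_R(u,s)$ is constant on $\mathcal T$ for each $(u,s)\in U\times[K]$. The density of $\mathcal T$ is then at most $2^{-|U|K}$, a contradiction because $U$ is nonempty. □

### A.3 Proof of Theorem 1

*Lower bound.* Suppose a correct model has $W<\mathrm{CC}_P(F)-\mathrm{AECC}_\tau(P)$. In particular, $W<L$. The first-layer summary of copy $i$ for the final position is a function of $x^i$. If it determined $F(x^i)$, two parties could materialize the tokens and then send one partial summary to the designated party. This would compute $F$ with $\mathrm{AECC}_\tau(P)+W<\mathrm{CC}_P(F)$ bits.

Each copy therefore has two inputs with the same summary and different values of $F$. Choosing between them copy by copy gives suffixes $Y_s$ as in Lemma 2, with $\log J\le r\le M\le rL+1$. The lemma yields $L^3\le K<32^RD(rL+1)L$. This fails for large $L$, since $r=O(\log L)$.

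*Upper bound.* Take a one-layer model for $F$ and make $r$ copies of each head, retaining its weight grid. Mask the $i$th group of heads to copy $i$ and the final token by giving all other positions a sufficiently negative logit. A quotient rounded down on a finer dyadic grid determines its rounding on the original grid. The final position thus obtains every $F(x^i)$ in the first layer.

In the same layer, the last position of each table entry assembles that entry, as in Lemma 1. Each later layer performs one lookup. The model uses $rH+O(1)$ heads, width $m+O(1)$, and precision $p+O(\log L)$, which gives the stated bandwidth. □

### A.4 A correlation bound for the tree

For $|\zeta|=1$, the matrix $E_\zeta=\begin{pmatrix}1&1\\1&\zeta\end{pmatrix}$ has squared operator norm $2+|1+\zeta|$. Operator norms multiply under tensor products. Thus, for $\mathcal A,\mathcal B\subseteq\{0,1\}^Z$,

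$$\Bigl|\sum_{a\in\mathcal A,\,b\in\mathcal B}\ \prod_{i\in Z}\zeta_i^{a_ib_i}\Bigr|\le\sqrt{|\mathcal A||\mathcal B|}\ \prod_{i\in Z}\|E_{\zeta_i}\|. \tag{1}$$

Consider the tree of Section 5.3 with $k\ge16$. Let $Z$ be a set of leaves and $\lambda=|Z|/k^{D-1}$. Leaves outside $Z$ have fixed values, and $v\in Z$ has value $a_vb_v$. These bits and all guards are independent and uniform. Put $\omega=e^{2\pi\mathrm i/3}$.

**Lemma 3.** *Let $\gamma\ge1$. Suppose the positions form consecutive intervals $I_D,\dots,I_0$ such that:*

- *each position of $I_D$ has a token depending only on $a$ or only on $b$;*
- *for $1\le j<D$, the tokens of $I_j$ depend only on level-$j$ guards, and $|I_j|\le\gamma k^j$; and*
- *$I_0$ is the final position.*

*If a depth-$D$ model has $W\le\lambda/(32\gamma D4^D)$, then every function $f$ of its last final state with $|f|\le1$ satisfies*

$$\bigl|\mathbb E[f\,\omega^{\Phi_{\rm root}}]\bigr|\le e^{-\lambda/32}.$$

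**Proof.** For $0\le j<D$, let $X_j$ denote the free bits at levels greater than $j$. Let $\mathcal V_j(y)$ list the states of $I_j$ at layers $0,\dots,D-j$ when the level-$j$ guards equal $y$. By causality, it depends only on $y$ and $X_j$. At level zero, $y$ is empty.

For coefficients $\theta_v\in\mathbb F_3$ on level $j$, put $\Phi_\theta=\sum_v\theta_v\Phi_v$, a function of $X_j$. Let $\mu(\theta)$ count the leaves of $Z$ whose level-$j$ ancestor has a nonzero coefficient. Set $\eta_j=\lambda(k/4)^j/8$. We prove by downward induction that

$$\Bigl|\mathbb E_{X_j}\bigl[\omega^{\Phi_\theta}f(\mathcal V_j(y),\mathcal V_j(y'))\bigr]\Bigr|\le e^{-\eta_j/4} \tag{2}$$

for all fixed $y,y'$, all $|f|\le1$, and all $\theta$ with $\mu(\theta)\ge4^{-j}|Z|$. The case $j=0$ is the lemma.

*Records.* Divide the positions before $I_j$ into two groups. If $j=D-1$, these are the positions depending on $a$ and those depending on $b$, with constant tokens assigned to either. Otherwise they are $I_{j+1}$ and everything before it.

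A *record* lists both groups' summaries for each position of $I_j$, each layer up to $D-j$, and each of the runs $y,y'$. There are at most $2^x$ records, where

$$4\le x=4\gamma k^jDW\le\eta_j/4 .$$

A candidate record and the fixed tokens of $I_j$ determine candidate states and queries in $I_j$, layer by layer. By induction on layers, the candidate is the true record exactly when each group's summaries for the candidate queries agree with it. Its indicator is therefore a product $\chi_1\chi_2$ of indicators, each depending only on one group's states at layers below $D-j$.

The record also determines $f$. It now suffices to show, for each record, that

$$\bigl|\mathbb E[\omega^{\Phi_\theta}\chi_1\chi_2]\bigr|\le\sqrt2\,e^{-\eta_j/2}, \tag{3}$$

because summing over records and using $\sqrt2\,2^x\le e^x\le e^{\eta_j/4}$ gives (2).

*The case $j=D-1$.* Here $\chi_1$ depends on $a$ and $\chi_2$ on $b$. We have $\|E_1\|=2$ and $\|E_\omega\|=\|E_{\omega^2}\|=\sqrt3$. By (1), the left side of (3) is at most

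$$(\sqrt3/2)^{\mu(\theta)}\le e^{-\mu(\theta)/8}\le e^{-\eta_{D-1}}.$$

*The case $j<D-1$.* Write $g$ for the level-$(j+1)$ guards. The factor $\chi_1$ is a function of $\mathcal V_{j+1}(g)$, and $\chi_2$ is a function of $X_{j+1}$. Cauchy–Schwarz over $X_{j+1}$ bounds the square of the left side of (3) by

$$\mathbb E_{g,g'}\Bigl|\mathbb E_{X_{j+1}}\bigl[\omega^{\Phi_{\theta'}}\chi_1(\mathcal V_{j+1}(g))\,\chi_1(\mathcal V_{j+1}(g'))\bigr]\Bigr|.$$

Here $g'$ is an independent copy of $g$, and $\theta'_u=\theta_v\bigl((-1)^{g_u}-(-1)^{g'_u}\bigr)$ for each child $u$ of $v$.

When $\theta_v\ne0$, the coefficient $\theta'_u$ is nonzero exactly if $g_u\ne g'_u$. So $\mu(\theta')$ is a weighted sum of independent fair bits. The weights total $\mu(\theta)$, and each is at most $k^{D-j-1}$. Hoeffding's inequality gives

$$\Pr\bigl[\mu(\theta')<\mu(\theta)/4\bigr]\le\exp\Bigl(-\frac{\mu(\theta)}{8k^{D-j-1}}\Bigr)\le e^{-\eta_j}.$$

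For all other $g,g'$, the induction hypothesis bounds the inner expectation by $e^{-\eta_{j+1}/4}$. This is at most $e^{-\eta_j}$ because $k\ge16$. The square is thus at most $2e^{-\eta_j}$, which proves (3). □

*From correlation to accuracy.* Let $\varepsilon=e^{-\lambda/32}$. The hypothesis on $W$ forces $\lambda\ge128$, so $\varepsilon\le e^{-4}$. The label is $F=(1+2\,\mathrm{Re}\,\omega^{\Phi_{\rm root}})/3$.

Taking $f=1$ shows that $\pi_1=\Pr[F=1]$ is within $2\varepsilon/3$ of $1/3$. Hence $\pi_1(1-\pi_1)\ge1/5$. For the output bit $O$, taking $f=O-\mathbb EO$ gives $|\mathrm{Cov}(O,F)|\le2\varepsilon/3$. The balanced accuracy is therefore

$$\frac12+\frac{\mathrm{Cov}(O,F)}{2\pi_1(1-\pi_1)}\le\frac12+2\varepsilon<1. \tag{4}$$

### A.5 Proof of Theorem 2 and Corollary 1

*Simulating one layer.* Host each $\tau$-token at the $\tau'$-position containing its last raw bit, and host the final token at the final position. Hosting preserves order, and each host needs at most $\ell$ ordered slots. Suppose every host stores its index and the current states of its tokens.

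For each original head and each ordered pair of slots, introduce a head with the original weight grid. It uses the query of the first slot and the keys and values of the second, masking empty slots. Position 1 serves as an anchor. It has logit zero and value zero, except for a new coordinate that is one there and zero elsewhere.

At host $i$, this head returns a rounding of $(A,1)/(1+\Delta)$, where $A$ and $\Delta$ are the numerator and denominator contributed by hosts $2,\dots,i$. These are multiples of $2^{-2p}$, and $\Delta\le N2^p$. Precision $O(p+\log N)$ therefore determines $\Delta$ and then $A$ exactly.

One further head copies the contents of position 1. For each hosted token, the host adds the recovered sums over slots, adds the contributions of position 1, and removes those of its own later slots. Position 1 does its own computation locally. This reproduces the original layer with $O_\ell(H)$ heads, width $O_\ell(m)$, and precision $O_\ell(p+\log N)$.

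*Part 1.* In an additional first layer, each position reads the preceding $\ell-1$ tokens. It then knows its hosted tokens and their initial states. Apply the simulation $D$ times.

*Part 2.* Only the first simulated layer changes. A host already knows its unsplit tokens. Mask the split tokens as keys, and repeat each head for all $O(2^\ell)$ possible values of the querying token.

Additional heads attend uniformly and deliver the at most $\ell d$ raw bits of the split chunks. Give each bit its own binary digit, using $b=p+\lceil\log N\rceil$ digits per coordinate. Each host knows its index and so recovers the sums from the averages. This takes $\lceil\ell d/(mb)\rceil$ heads and adds $O_\ell(d+W)$ bandwidth.

Host $i$ now knows every split token hosted at or before $i$. It selects the heads for its actual query tokens and adds the missing contributions locally.

*Part 3.* Let $k=\lfloor(d/2\ell)^{1/D}\rfloor$. If $k<16$, a constant task and a small enough $c_{D,\ell}$ suffice. Otherwise the tree has $G\le k^D$ guards.

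Starting at the last data chunk of $\tau$ and moving left, select every $\ell$th chunk until $G$ are selected. Use their first bits as the guards of levels $1,2,\dots,D-1$, in that order. At least $d-\ell G\ge\ell k^D$ split chunks precede the last $\ell G$ data chunks. Select every $\ell$th of these until there are $k^D$, one for each leaf. In each, let $a_v,b_v$ be adjacent bits separated by a boundary of $\tau'$.

Let $F$ be the tree task on the selected bits. Under $\tau$ no leaf is split, so the program in Appendix A.7 has constant width.

For the lower bound, set all other bits to zero. Bits in different selected chunks are at distance at least $\ell$, so each $\tau'$-token contains at most one free bit. For $1\le j<D$, start $I_j$ at the token containing the leftmost level-$j$ guard. Then $|I_j|\le\ell^2k^j$. Lemma 3 and (4), with $\lambda=k$ and $\gamma=\ell^2$, show that exact computation needs $W>k/(32\ell^2D4^D)$. □

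*Corollary 1.* Part 1 gives the first inclusion, and parts 2 and 3 give the equivalence. If the token counts agree, the boundary sets $\partial\tau$ and $\partial\tau'$ have equal size. Therefore

$$d(\tau,\tau')\le|\partial\tau'\setminus\partial\tau|=|\partial\tau\setminus\partial\tau'|\le\ell\,d(\tau',\tau).$$

The symmetric bound also holds, so either inclusion at depth $D$ implies the other. □

### A.6 Proof of Theorem 3

We treat $G^{AB}$. Let $Z$ be the set of working blocks outside $S$, and put $d=|Z|$. The proof for $G^{BC}$ is the same with $Z=S_0$ and $(b,c)$ in place of $(a,b)$.

*Existence of the weights.* Draw the $z_i$ independently and uniformly from $[Q]$. Scan a fixed set of $2r$ indices, keeping a weight unless it is a $\{-1,0,1\}$-combination of those already kept. Stop once $r$ are kept. The kept family is dissociated, and each rejection has conditional probability at most $3^r/Q$. Failure requires at least $r$ rejections. The probability that any set fails is at most

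$$n^{2r}4^r(3^r/Q)^r=(4/5)^r<1 .$$

*Upper bounds.* We give a register program. In the first round, the final position sums over all positions after the tables. Separate registers collect $\alpha$, $\beta$, and $\sum_{i\notin Z}z_ia_ib_i$. A further $O(1+d/\log n)$ registers collect $(a_i)_{i\in Z}$ and $(b_i)_{i\in Z}$, each bit at its own binary digit. The final position computes $\sigma$ and $s$. In the same round, the last position of each table entry sums that entry's bits with binary weights.

In round $j+1$, the final position reads $T_j(u_j,s_j)$, whose position is an affine function of the components of $(u_j,s_j)$. This takes $D$ rounds in total. For $D=1$, use unit weights and test whether $\sigma>0$.

With one more round at the start, the second position of each block reads the first, and the packed registers become unnecessary. They are also unnecessary for $G^A$. Lemma 1 now gives all the upper bounds.

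*Lower bound for $D=1$.* Set every bit other than $a_i,b_i$ for $i\in Z$ to zero. If two strings $a,a'$ differ at $i$, the unit vector $b$ supported at $i$ gives them different labels. The summaries of their tokens must therefore differ, and $W\ge d$.

*Lower bound for $D\ge2$.* If $d<4r=O(\log n)$, the claimed width bound is constant. Assume $d\ge4r$. We show that $W>d/50$, which suffices because $W=O(m\log n)$ when $H=O(1)$ and $p=O(\log N)$.

Suppose $W\le d/50$. Set the unused bits and the working blocks outside $Z$ to zero. The first tokens of the blocks in $Z$ have a first-layer summary for the final position that depends only on $a\in\{0,1\}^Z$. Let $\mathcal A$ be the preimage of its most frequent value. Define $\mathcal B$ in the same way from the second tokens. Both sets have density at least $2^{-W}$.

For $(a,b)$ uniform on $\mathcal A\times\mathcal B$, let $\varphi(t)=\mathbb E\,e^{2\pi\mathrm it\sigma}$. By (1),

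$$|\varphi(t)|^2\le2^{2W}\prod_{i\in Z}\frac{1+|\cos\pi tz_i|}{2}\le2^{2W}\prod_{i\in Z}\frac{7+\cos2\pi tz_i}{8}.$$

The second inequality is $(1+c)/2\le(3+c^2)/4$ with $c=|\cos\pi tz_i|$.

Repeatedly remove dissociated groups of size $r$ from $Z$ until fewer than $2r$ indices remain. This gives disjoint groups $Z_1,\dots,Z_h$ with $hr\ge d/2$ and $h\ge2$. Put

$$\psi_j(t)=\prod_{i\in Z_j}\frac{7+\cos2\pi tz_i}{8}.$$

When this product is expanded into exponentials, dissociation leaves only one term of frequency zero. Hence $\int_0^1\psi_j=(7/8)^r$. Since $|\varphi|\le1$, the arithmetic–geometric mean inequality gives

$$|\varphi|\le|\varphi|^{2/h}\le2^{2W/h}\prod_{j=1}^h\psi_j^{1/h}\le2^{2W/h}\,\frac1h\sum_{j=1}^h\psi_j .$$

Now $2W/h\le0.08r$ and $\log(8/7)>0.19$. By Fourier inversion, every value of $\sigma$ has probability at most $\int_0^1|\varphi|\le2^{-r/10}$. So $\sigma$ takes at least $2^{r/10}=4K^{2R}$ values on $\mathcal A\times\mathcal B$, all in $[0,Q')$.

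Choose $\alpha,\beta$ uniformly modulo $Q'$. The keys assigned to distinct values of $\sigma$ are pairwise independent, and each equals a given key with probability at least $1/(2K^R)$. By Chebyshev's inequality, a given key is missed with probability at most $2K^R/(4K^{2R})$. A union bound shows that some $\alpha,\beta$ miss no key. Fix them.

For each key $s$, choose a pair in $\mathcal A\times\mathcal B$ that produces it. Let $Y_s$ consist of the blocks holding $\alpha,\beta$, the resulting working blocks, and the final token. These suffixes satisfy Lemma 2, with $2\log J\le M=O(n)$. The lemma gives $n^3\le K<32^RDMW=O(n^2)$, a contradiction for large $n$. □

### A.7 Proof of Theorem 4

*Part 1.* Let $Z$ be the set of split leaves. Condition on every bit other than the guards and the two factors of each leaf in $Z$. The positions of the level-$j$ blocks form $I_j$, so Lemma 3 applies with $\gamma=2$. Its correlation bound survives averaging over the conditioned bits, and (4) gives the claim.

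*Part 2.* Host each nonroot internal node at the token containing its guard, and host the root at the final position. In round one, each level-$(D-1)$ host sums over its children's positions. One register collects the values of the unsplit leaves. Another $O(1+\Lambda/\log n)$ registers collect the factors of the split leaves, packed by their rank among split siblings. The host computes the inner product, adds the first register, and applies its sign if it has one.

In round $t\ge2$, each level-$(D-t)$ host sums its children's values and again applies its sign. Children precede parents, so these reads are causal. After round $D$, the root tests divisibility by three. Lemma 1 turns this program into a plain model.

*Part 3.* First let the second position of each block read the first. Then run the same program with no split leaves. □

### A.8 Rounding each normalized weight

Consider the fixed-point convention of Anonymous (2027), which subtracts the largest logit and rounds each normalized weight.

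In Lemma 1 the largest logit is always zero, and the copying head has a single weight equal to one. Rounding the other head's weights changes its output by at most $N^{O(1)}$ grid steps. A larger constant in $p=O(\log N)$ absorbs this error, so the constructions are unchanged.

In Lemma 3, replace each group's summary by three reports per head: its largest logit, its sum of stabilized exponentials, and its normalized weighted sum. These have $O(W)$ bits in total, as in the simulation of Bhattamishra et al. (2024). Together with the states of $I_j$, a candidate record determines each global maximum and denominator. Each group can therefore still check its own reports separately, and the indicator of a record remains a product $\chi_1\chi_2$. Only the absolute constant in the hypothesis on $W$ changes.

Thus Theorem 4 and part 3 of Theorem 2 hold under this convention, up to that constant. For $D=1$ in Theorem 3, the upper bounds follow from Lemma 1. The matching lower bounds are those of Anonymous (2027, Theorem 3): $mH(p+\log N)=\Omega(n-|S|)$ for $G^{AB}$ and $mH(p+\log N)=\Omega(|S|)$ for $G^{BC}$.
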